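# A CONVEX EXACT AUXILIARY FUNCTION WHOSE MEAN-FIELD DESCENT FINDS NONDEGENERATE GLOBAL MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global minimization of a smooth function $f$ on the $n$-dimensional torus is treated as a linear program over probability measures. The global minimizers are assumed nondegenerate, and the other critical points are arbitrary. For $\max\{0,(n-2)/n\}<p<n/(n+2)$, a convex exact auxiliary function is built from the $p$-norm of the density and the variance of $f$. For every smooth positive initial density and every fixed parameter that is small enough for $f$ and that density, its steepest descent in the Wasserstein metric carries all the mass to the global minimizers exponentially fast. Neither a cooling schedule nor the optimal value is used. The range of $p$ is sharp, except possibly for the endpoint $(n-2)/n$. With a cooling schedule, the same estimates give an algebraic rate for every smooth convex function of finitely many smooth moments.

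**Key words:** global optimization, exact auxiliary function, interior penalty, gradient flow, fast diffusion.

**1. Introduction.** Consider the problem

$$\text{minimize } f(x) \text{ subject to } x\in P, \tag{1}$$

where $P=R^n/Z^n$ is the unit torus and $f\in C^\infty(P)$. Let $f_*$ be the optimal value and $X_*$ the set of global solutions. The problem is called *nondegenerate* if $\nabla^2f$ is positive definite at every point of $X_*$. Section 6 reduces regular constrained programs to this form.

Evtushenko and Zhadan (1990) called $H(\cdot,y)$ an exact auxiliary function (EAF) if its global minimizers are exactly the solutions of the given problem for all $y$ in a set $Y$. They wanted to solve a possibly nonconvex problem by one minimization, with $Y$ so broad that no tuning is needed. Their functions remove the constraints, but they must still be minimized globally. This paper asks whether an EAF can lead *local descent* to the global solution.

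A local formula in $x$ cannot do so. If $H(x,y)$ depends only on the behaviour of $f$ near $x$, its minimizer remains a local minimizer after a deeper well is made elsewhere. We therefore pass to the set $\mathcal P$ of probability measures on $P$ and minimize $\int f\,d\mu$.

**Definition.** A function $H(\mu,y)$ is an EAF for (1) on $\mathcal P\times Y$ if, for each $y\in Y$, its minimizers over $\mathcal P$ are exactly the measures carried by $X_*$.

This linear program always has a saddle point, the multiplier of the constraint $\mu\geq0$ being $w_*=f-f_*$. So the exact *interior* penalty of Evtushenko and Zhadan, the negative of a Hölder norm with $p<1$, can be applied to it.

The usual penalty on $\mathcal P$ is the entropy, which is not exact. It gives Langevin dynamics, whose temperature must in general decrease logarithmically (Holley, Kusuoka and Stroock, 1989). The resulting error bound is also logarithmic (Chizat, 2022a). The idea of using power-like penalties, and hence nonlinear diffusion, is due to Bolte, Miclo and Villeneuve (2024). They proved convergence under a cooling schedule in dimension one and conjectured the required inequality in higher dimensions. Aubert (2026) adds a control field to such dynamics.

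Noise depending on the state gives algebraic rates (Engquist, Ren and Yang, 2024). In consensus-based optimization the noise shrinks with the spread of the swarm, as it will here, and the error decays exponentially down to a preassigned tolerance (Fornasier, Klock and Riedl, 2024). Exact global convergence at an exponential rate was proved by Chizat (2022b) for a flow that also creates and destroys mass. We know of no earlier fixed function whose steepest descent achieves this by transport alone.

The main result is Theorem 2. It gives such a function for every nondegenerate problem, for all small parameters and for

$$\max\{0,(n-2)/n\}<p<n/(n+2). \tag{2}$$

The upper bound makes the function exact. The lower bound makes mass leak out of false minima.

Throughout, $0<p<1$ and

$$a=1-p,\qquad \beta=1/a,\qquad q=p/a=\beta-1 .$$

Thus (2) says that $an<2$ and $q<n/2$. Integrals are over $P$ unless indicated otherwise. The letters $c,C$ denote positive constants that may change from line to line.

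**2. A convex EAF on probability measures.** For $\mu\in\mathcal P$ let $\rho$ be the density of its absolutely continuous part. Put

$$\bar f=\int f\,d\mu,\quad E=\bar f-f_*,\quad \sigma=\int(f-\bar f)^2d\mu,\quad M=\Big(\int\rho^p\Big)^{1/p}\leq1 .$$

We introduce the function

$$H(\mu,y)=\bar f-S,\qquad S=y\,M^p(M+\sigma)^{1-p}. \tag{3}$$

The polar function of $M$ at the multiplier is $B^0=(\int w_*^{-q})^{-1/q}$, with $B^0=0$ if the integral diverges. Let $\omega=\max w_*$.

**Theorem 1.** The function (3) is convex in $\mu$. If $B^0>0$ and $\bar y=(\omega+1/B^0)^{-1}$, then

$$(1-y/\bar y)E\leq H(\mu,y)-f_*\leq E, \tag{4}$$

and $H$ is an EAF on $\mathcal P\times(0,\bar y)$. If $B^0=0$, it is exact for no $y>0$. For a nondegenerate problem, $B^0>0$ if and only if $p<n/(n+2)$.

**Proof.** Both $M$ and $\sigma=\min_s\int(f-s)^2d\mu$ are concave in $\mu$. A weighted geometric mean is concave and nondecreasing, so $S$ is concave.

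Hölder's inequality, applied to $\rho^p=(\rho w_*)^pw_*^{-p}$, gives the Minkowski–Mahler inequality $B^0M\leq E$. Also $\sigma\leq\int w_*^2d\mu\leq\omega E$. Hence

$$S\leq y(M+\sigma),\qquad M+\sigma\leq E/\bar y . \tag{5}$$

This proves (4), and exactness follows.

Let $B^0=0$. For the density proportional to $(w_*+\varepsilon)^{-\beta}$ we have $E/M\leq(\int(w_*+\varepsilon)^{-q})^{-1/q}$, which tends to zero with $\varepsilon$. Thus $H\leq f_*+E-yM<f_*$ for small $\varepsilon$, whereas $H=f_*$ at a point mass in $X_*$.

In a nondegenerate problem $X_*$ is finite and $w_*$ is comparable to $\operatorname{dist}(x,X_*)^2$. So $w_*^{-q}$ is integrable exactly when $2q<n$. ∎

**3. Steepest descent and two estimates.** Let $\mu$ have a smooth positive density $\rho$, and put $\theta=M/(M+\sigma)$. Up to an additive constant, the first variation of (3) is

$$\psi=V-u,\qquad u=T\rho^{-a},$$

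where

$$V=f-ya\theta^p(f-\bar f)^2,\qquad T=y(M+\sigma)^a(p+a\theta). \tag{6}$$

Steepest descent in the Wasserstein metric (Otto, 2001) moves each particle with velocity $-\nabla\psi$:

$$\partial_t\rho=\operatorname{div}(\rho\nabla\psi)=\frac Tq\,\Delta\rho^p+\operatorname{div}(\rho\nabla V). \tag{7}$$

This is a fast diffusion equation whose temperature $T$ is determined by the current state. Denote

$$\eta=T^\beta,\qquad I=\int\rho|\nabla\psi|^2 .$$

Along (6), (7) we have $dH/dt=-I$. We shall often use the identities

$$\rho=\eta u^{-\beta},\qquad \rho u=\eta^a\rho^p,\qquad -\rho\nabla u=q^{-1}\nabla(\rho u).$$

The last one gives, for every $\varphi\in C^2(P)$,

$$\int\rho\nabla\psi\cdot\nabla\varphi=\int\rho\nabla V\cdot\nabla\varphi-\frac1q\int\rho u\,\Delta\varphi . \tag{8}$$

The lemmas below concern (7) with general coefficients $T$ and $V$.

**Lemma 1.** Let $\xi:P\to R^l$ be smooth. Let $T(t,b)>0$ and $V(t,x,b)$ be smooth, with $|\Delta V|\leq K$, where

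$$b=\Big(\int\rho^p,\int\xi\rho\Big)\in(0,1]\times\operatorname{conv}\xi(P).$$

For each smooth positive probability density $\rho_0$, equation (7) has a smooth positive solution for all $t\geq0$.

**Proof.** The maximum principle gives

$$e^{-Kt}\min\rho_0\leq\rho\leq e^{Kt}\max\rho_0 .$$

So on $[0,1]$ the vector $b$ is confined to a compact convex set on which $T$ is bounded away from zero. Prescribe a Hölder curve $b(t)$ in this set. Then (7) is a uniformly parabolic quasilinear equation in divergence form. It has a unique classical solution, with a Hölder bound that does not depend on the curve (Ladyzhenskaya, Solonnikov and Ural'tseva, 1968, Ch. V).

Recomputing $b$ from this solution therefore maps a closed, bounded, convex set of Hölder curves into itself. That set is compact in the uniform norm, and the map is continuous by Schauder estimates and uniqueness. A fixed point solves (7). We repeat the construction on successive unit intervals, and iterated Schauder estimates give smoothness. ∎

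Lemma 1 covers (6) with $\xi=(f,f^2)$. From now on "solution" means any smooth positive solution of total mass one.

The next estimate is a version with drift of the classical regularizing effect of fast diffusion (Aronson and Bénilan, 1979), proved by Bernstein's method. Its constant stays bounded as $T\to0$.

**Lemma 2.** Let $an<2$, and let $\rho$ solve (7) on $[t_0-1,t_0]$. Suppose that on this interval the $x$-derivatives of $V$ of orders one to three are bounded by $K$, and that $T(t)\geq T(t_0)/K$. Suppose also that $T(t_0)\leq K$. Then

$$|\nabla\sqrt u|\leq C(n,p,K)\quad\text{at } t=t_0 .$$

**Proof.** The function $v=\rho^{-a/2}$ satisfies

$$v_t=T\big[av^2\Delta v+(a-2)v|\nabla v|^2\big]+\nabla V\cdot\nabla v-\tfrac a2v\Delta V .$$

Let $Z=|\nabla v|^2$, and consider a point where $Z(t,\cdot)$ has a positive maximum. There $\nabla Z=2\nabla^2v\,\nabla v=0$ and

$$\nabla v\cdot\nabla\Delta v=\tfrac12\Delta Z-|\nabla^2v|^2\leq-|\nabla^2v|^2,$$

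where the matrix norm is that of Frobenius. Differentiating the equation, we obtain at this point

$$\tfrac12Z_t\leq T\big[-av^2|\nabla^2v|^2+2avZ\Delta v+(a-2)Z^2\big]+CZ+Cv\sqrt Z .$$

The matrix $\nabla^2v$ is singular there, so $|\Delta v|\leq\sqrt{n-1}\,|\nabla^2v|$. The first two terms in the bracket are therefore at most $a(n-1)Z^2$ in total. Since $\int\rho=1$, we have $\min v\leq1$, and hence $v\leq1+\sqrt{nZ}$. Consequently

$$Z_t\leq-2(2-an)TZ^2+C(Z+1).$$

Thus $z=T(t_0)Z$ satisfies $z_t\leq-cz^2+C(z+1)$ at its spatial maxima.

Put $s=t-t_0+1\in(0,1]$, and choose $A=A(n,p,K)$ such that $-cA^2+C(A+1)<-A$. For small $s$ we have $z<A/s$. At a first point of equality we would have $z_t\geq-A/s^2$, contrary to the choice of $A$. Hence $|\nabla\sqrt u|^2=z<A$ at $t_0$. ∎

It follows that a concentration of mass above the lowest level of $V$ forces a definite dissipation.

**Lemma 3.** Under the assumptions of Lemma 2, normalize $V$ at time $t_0$ by $\min V=0$. For every $k>0$, at least one of the inequalities

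$$\mu\{V\geq4k\}\leq\eta k^{-\beta},\qquad I\geq c\,k^{2+n/2}\eta$$

holds at $t_0$, with $c=c(n,p,K)$.

**Proof.** If $u\geq k$ on $\{V\geq4k\}$, the first inequality follows from $\rho=\eta u^{-\beta}$.

Otherwise there is a point $x_1$ with $V(x_1)\geq4k$ and $u(x_1)<k$. In particular $k\leq C$. The function $\sqrt V$ is Lipschitz because $V\geq0$ has a bounded Hessian, and $\sqrt u$ is Lipschitz by Lemma 2. Hence $\psi\geq2k$ on a ball of radius $c\sqrt k$ about $x_1$. On a ball of the same radius about a minimizer of $V$ we have $\psi\leq V\leq k$.

The function $\zeta=\min\{(\psi-k)_+,k\}$ equals $k$ on the first ball and $0$ on the second. Poincaré's inequality gives $\int|\nabla\zeta|^2\geq ck^{2+n/2}$. Where $\psi>0$ we have $u<V\leq C$, and so $\rho\geq c\eta$. This proves the second inequality. ∎

**4. Convergence to the global solutions.** We return to the flow of the function (3).

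**Theorem 2.** Let problem (1) be nondegenerate and let (2) hold. There are $\delta,c,C>0$, depending only on $f,n,p$, with the following property. Let $\mu_0$ have a smooth positive density, put $m_0=\mu_0\{f\leq f_*+\delta\}$, and let

$$0<y\leq c\,m_0^{2/p}.$$

Then $H(\cdot,y)$ is exact, and every solution of (6), (7) starting at $\mu_0$ satisfies

$$E(\mu_t)\leq C\,E(\mu_0)\exp\big(-c\,m_0\,y^{\beta}\,t\big),\qquad t\geq0 . \tag{9}$$

Moreover, $\mu_t$ converges exponentially in the quadratic Wasserstein distance to a measure carried by $X_*$.

**Proof.** We may take $f_*=0$. By nondegeneracy there is $\delta>0$ such that $|\nabla f|^2\geq cf$ on $\{f\leq4\delta\}$. All constants below depend only on $f,n,p$, and $y\leq1$ is assumed small in terms of them.

By (4), $E/2\leq H\leq E$. Subtract a constant from $V$ so that $\min V=0$. By (6), $V$ is then a function of $f$ that vanishes at $f=0$ and has slope in $[1/2,3/2]$. Its derivatives of orders one to three are bounded, and $|\nabla(V-f)|\leq Cy$. Also, by (5) and (6),

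$$c\,y^\beta(M+\sigma)\leq\eta\leq y^\beta(M+\sigma)\leq Cy^\beta E,\qquad \int\rho u\leq y(M+\sigma). \tag{10}$$

Denote

$$D=\{\delta\leq f\leq3\delta\},\qquad m=\mu\{f\geq3\delta\}.$$

*Step 1: estimates at a fixed time.* We claim that

$$E\leq C(I+m),\qquad \mu(D)\leq C(I+\eta). \tag{11}$$

Take $\varphi=h(f)$ in (8), where $h$ is smooth, $0\leq h'\leq1$, $h'=1$ on $[0,3\delta]$ and $h'=0$ on $[4\delta,\infty)$. The quantity $A=\int\rho h'(f)|\nabla f|^2$ satisfies

$$A/2\leq\sqrt{IA}+CyE .$$

Hence $E\leq CA+\omega m\leq C(I+m)+CyE$, which gives the first inequality.

Next take $h'=\zeta^j$. Here $j\geq\beta$ is an integer, and $0\leq\zeta\leq1$ is smooth, equal to one on $[\delta,3\delta]$ and supported in $[\delta/2,4\delta]$. On the support of $\zeta(f)$ we have $|\nabla f|\geq c$. Also $|\Delta\varphi|\leq C\zeta^{j-1}\leq C\zeta^{jp}$. For $A=\int\rho\,\zeta(f)^j$, formula (8) and Jensen's inequality give

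$$cA\leq C\sqrt{IA}+C\eta^aA^p .$$

Therefore $\mu(D)\leq A\leq C(I+\eta)$.

*Step 2: variation of the temperature.* We claim that

$$|\dot\eta|\leq Cy^{q/2}(\eta+I),\qquad -\dot\eta\leq C(\eta+y^\beta I). \tag{12}$$

We have $\eta=y^\beta\Theta(M,\sigma)$ with $\Theta=(M+\sigma)(p+a\theta)^\beta$. Its partial derivatives

$$\Theta_M=(p+a\theta)^q\big(1+p(1-\theta)\big),\qquad \Theta_\sigma=(p+a\theta)^qp(1-\theta)$$

lie in $[0,2]$. From $\dot\sigma=-2\int\rho(f-\bar f)\nabla f\cdot\nabla\psi$ we get $|\dot\sigma|\leq C\sqrt{\sigma I}$. By (10),

$$y^\beta|\dot\sigma|\leq Cy^{\beta/2}\sqrt{\eta I}.$$

This is bounded by each of the right-hand sides in (12).

To treat $M$, put $\gamma=TM^{-a}\geq py$ and $Q=\int\rho|\nabla u|^2$. Then $\int\rho u=\gamma M$ and

$$\gamma\dot M=\int u\,\partial_t\rho=-\int\rho\nabla u\cdot\nabla\psi=Q-\frac1q\int\rho u\,\Delta V .$$

The last expression gives $\dot M\geq-CM$, which completes the second inequality in (12). The same identities give $\gamma|\dot M|\leq\sqrt{QI}$ and $Q\leq\sqrt{QI}+C\gamma M$. Thus $Q\leq I+C\gamma M$, and

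$$y^\beta|\dot M|\leq y^\beta\big(I/\gamma+C\sqrt{IM/\gamma}\big)\leq Cy^qI+Cy^{q/2}\sqrt{\eta I}.$$

This completes the first inequality.

*Step 3: the dissipation dominates $\eta$.* Fix $t$, and let $\eta^*$ be the maximum of $\eta$ on $[t,t+2]$. We claim that

$$\int_t^{t+2}I\,ds\geq c\,\eta^*. \tag{13}$$

We may assume that the integral is at most $\eta^*$. By (12), $\eta$ then varies by at most $Cy^{q/2}\eta^*\leq\eta^*/2$ on this interval. So Lemma 3 applies at every time in $[t+1,t+2]$. Take $k=3\delta/8$, so that $\{f\geq3\delta\}\subset\{V\geq4k\}$.

At each such time either $I\geq c\eta$ or $m\leq C\eta$. In the second case (10) and (11) give

$$\eta\leq Cy^\beta E\leq Cy^\beta(I+\eta),$$

and again $I\geq\eta$. This proves (13). Since $\int_0^\infty I\,dt\leq H(\mu_0,y)\leq\omega$, it follows that

$$\int_0^\infty(I+\eta)\,dt\leq C. \tag{14}$$

*Step 4: the deepest wells keep their mass.* Let $h$ now be smooth and nondecreasing, with $h=0$ on $(-\infty,\delta]$ and $h=1$ on $[2\delta,\infty)$. Consider the generalized entropy

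$$G=\int\!\!\int_0^{\rho(x)}h\big(f(x)-(\eta/r)^a\big)\,dr\,dx .$$

Since $h$ is Lipschitz,

$$0\leq\int h(f)\,d\mu-G\leq C\int\rho u\leq Cy. \tag{15}$$

Differentiation gives

$$\dot G=-\int\rho\,h'(f-u)\,\nabla(f-u)\cdot\nabla\psi-N\dot\eta,$$

$$N=\frac a\eta\int\!\!\int_0^{\rho(x)}h'\big(f-(\eta/r)^a\big)(\eta/r)^a\,dr\,dx\geq0 .$$

Because $\nabla(f-u)=\nabla\psi+\nabla(f-V)$, the first term of $\dot G$ is at most

$$\tfrac14\int\rho\,h'(f-u)|\nabla(f-V)|^2 .$$

Where $h'(f-u)\neq0$, either $x\in D$, or $u\geq\delta$ and hence $\rho\leq\eta\delta^{-\beta}$. By (11) the first term is therefore at most $Cy^2(I+\eta)$.

The inner integral in $N$ vanishes where $f<\delta$. Where $f>3\delta$, only $r\leq\eta\delta^{-\beta}$ contributes, and the inner integral is at most $C\eta$. On $D$ it is at most $C\rho u=C\eta^a\rho^p$. Put $J=1+I/\eta$. Jensen's inequality with (11), and separately (10), give

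$$N\leq CJ^p,\qquad N\leq Cy^{-q}.$$

On the other hand, by (12),

$$-\dot\eta/\eta\leq C\min\{y^{q/2}J,\,1\}+Cy^\beta J\leq C(y^{q/2}J)^a+Cy^\beta J .$$

We use the first bound for $N$ with the first summand and the second bound with the second. As $qa=p$, this yields

$$-N\dot\eta\leq C(y^{p/2}+y)\,\eta J .$$

Altogether $\dot G\leq Cy^{p/2}(I+\eta)$. By (14) and (15),

$$\mu_t\{f\geq2\delta\}\leq\int h(f)\,d\mu_t\leq1-m_0+Cy^{p/2}.$$

The restriction on $y$ now gives

$$\mu_t\{f\leq2\delta\}\geq m_0/2\quad\text{for all }t\geq0. \tag{16}$$

*Step 5: conclusion.* By (16),

$$\sigma=\tfrac12\iint\big(f(x)-f(x')\big)^2d\mu\,d\mu\geq\delta^2m_0m/2 .$$

Hence $m\leq C\eta/(m_0y^\beta)$ by (10). Write $H(t)=H(\mu_t,y)$, which is nonincreasing. From (11) and (13),

$$2H(t+2)\leq\int_t^{t+2}E\,ds\leq\frac{C}{m_0y^\beta}\int_t^{t+2}I\,ds=\frac{C}{m_0y^\beta}\big(H(t)-H(t+2)\big).$$

So $H(t+2)\leq H(t)/(1+cm_0y^\beta)$, and (9) follows.

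The Wasserstein length of the curve on $[t,t+1]$ is at most $\int_t^{t+1}\sqrt I\,ds\leq\sqrt{H(t)}$. These lengths decay exponentially. Thus $\mu_t$ converges exponentially to a limit, and the limit has $E=0$. ∎

**5. When the descent fails.** By Theorem 1, the upper bound in (2) cannot be relaxed. We now show that the lower bound is needed, and also the variance in (3). The first fact is related to the inability of very fast diffusion to spread a point mass (Brezis and Friedman, 1983; see also Carrillo, Gómez-Castro and Vázquez, 2022).

**Theorem 3.** Let $f$ have a local minimizer $x_1\notin X_*$ with positive definite Hessian, and fix a smooth positive initial density. Then $\inf_tE(\mu_t)>0$ for all sufficiently small $y>0$ in each of the following cases:

a) $n\geq3$, $p<(n-2)/n$, and the flow is (6), (7);

b) $p<n/(n+2)$, all critical points of $f$ are nondegenerate, and the flow is that of the additive function $\bar f-yM$, namely (7) with $V=f$ and $T=yM^a$.

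**Proof.** Let $e=f-f(x_1)$. On a small ball $U$ about $x_1$, the function $e$ is comparable to $|x-x_1|^2$, and $|\nabla f|^2\geq4\lambda e$ for some $\lambda>0$. Choose $r_0>0$ so that $\{e\leq r_0\}\cap U$ is compact. Put $r(t)=r_0\exp(-\lambda t)$ in case a) and $r(t)=r_0$ in case b).

Let $s=e/r$, and let $\varphi=(1-s)_+^3$ in $U$ and $\varphi=0$ elsewhere. With $\chi=3(1-s)_+^2$ we have, for small $y$,

$$\varphi_t-\nabla V\cdot\nabla\varphi\geq\lambda s\chi,\qquad \Delta\varphi\geq-C\chi/r\quad\text{in }U .$$

In both cases $q<n/2$. By (8) and Young's inequality,

$$\frac d{dt}\int\varphi\,d\mu_t\geq\int_U\chi\big(\lambda s\rho-C\eta^a\rho^p/r\big)\geq-C\eta r^{-\beta}\int_U\chi s^{-q}\geq-C\eta\,r^{n/2-\beta}. \tag{17}$$

In case a), $\beta<n/2$ and $\eta\leq Cy^\beta$. So the total loss in (17) over $[0,\infty)$ is at most $Cy^\beta$.

In case b), let $A=\int\rho|\nabla f|^2$. Since $|\nabla f|^{-2q}$ is integrable, the Minkowski–Mahler inequality gives $M\leq CA$. Formula (8) with $\varphi=f$ gives $A\leq\sqrt{IA}+CyM$. Thus $M\leq CI$ for small $y$, and $\eta=y^\beta M\leq Cy^\beta I$. As $\int_0^\infty I\,dt\leq\omega+y$, the total loss is again at most $Cy^\beta$.

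For small $y$, therefore, $\int\varphi\,d\mu_t$ stays above half of its positive initial value. On the support of $\varphi$ we have $f\geq f(x_1)>f_*$. ∎

**6. Constrained and degenerate problems.** Consider the program

$$\text{minimize } f_0(x)\text{ subject to } g(x)=0, \tag{18}$$

with smooth data and a nonempty compact feasible set, which may be disconnected. After scaling, this set lies inside the open unit cube. Inequalities can be included by squared slack variables; the assumptions below then refer to the enlarged program.

Assume that the Jacobian $g'$ has full row rank at every feasible point, and that the second-order sufficient condition holds at every global solution. Following Fletcher (1970), put

$$w=(g'g'^{\top}+|g|^2\,\mathrm{Id})^{-1}g'\nabla f_0,\qquad f=\chi\,(f_0-\langle w,g\rangle)+r\,(\chi|g|^2+1-\chi).$$

Here $0\leq\chi\leq1$ is smooth, has compact support in the cube and equals one near the feasible set. So $f$ is a smooth function on $P$.

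**Corollary.** For all sufficiently large $r$, problem (1) with this $f$ is nondegenerate and has the same solutions as (18). Hence Theorem 2 applies to it.

**Proof.** At a solution of (18), $w$ is the Lagrange multiplier and $\nabla f=0$. On $\ker g'$ the Hessian of the first term of $f$ coincides with that of the Lagrange function. The Hessian of the second term is $2rg'^{\top}g'$. So $\nabla^2f$ is positive definite at the finitely many solutions for $r\geq r_0$.

Since $f$ is nondecreasing in $r$, these points are the only minimizers of $f$ in a fixed open neighbourhood of them for all $r\geq r_0$. On the compact complement, the first term exceeds the optimal value wherever the coefficient of $r$ vanishes. Thus $f$ exceeds it on the whole complement for large $r$. ∎

If a schedule for $T$ is allowed, Lemma 3 also handles degenerate problems and nonlinear objectives, with no smallness condition. Let

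$$F(\mu)=R\Big(\int\xi\,d\mu\Big),\qquad F_*=\min_{\mathcal P}F,$$

where $\xi:P\to R^l$ is smooth and $R$ is a smooth convex function of $l$ variables. The case $F=\int f\,d\mu$ is problem (1) with an arbitrary smooth $f$.

**Theorem 4.** Let $\max\{0,(n-2)/n\}<p<1$ and $\alpha=(\beta+2+n/2)^{-1}$. Take in (7)

$$V=\Big\langle\nabla R\Big(\int\xi\,d\mu\Big),\xi\Big\rangle,\qquad T=(1+t)^{-\alpha(1+a)} .$$

Then every solution satisfies $F(\mu_t)-F_*\leq C(1+t)^{-\alpha}$, where $C$ does not depend on the initial density.

**Proof.** Put $\kappa=(1+t)^{-\alpha}$, so that $T\leq\kappa$ and $\eta=\kappa^{\beta+1}$. The function

$$W=F-F_*+\frac Tp\Big(1-\int\rho^p\Big)$$

satisfies $F-F_*\leq W\leq C$ and $\dot W\leq-I$. Normalize $V$ by $\min V=0$. Convexity gives $F-F_*\leq\int V\,d\mu$.

Since $T$ decreases, Lemma 3 applies for $t\geq1$. Take $k=A\kappa$ with a constant $A\geq1$. The two alternatives give, respectively,

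$$W\leq(4A+C_1)\kappa,\qquad I\geq cA^2\kappa/(1+t),$$

where $c$ and $C_1$ do not depend on $A$.

Choose $A>C_1$ so large that $cA>5\alpha$ and $W<5A\kappa$ on $[0,1]$. At a first time when $W=5A\kappa$, the second alternative would hold and give $\dot W<5A\dot\kappa$. This is impossible. Hence $W<5A\kappa$ for all $t$. ∎

Theorem 4 gives convergence under power-law cooling on tori of every dimension. Its penalty differs at large densities from that of Bolte, Miclo and Villeneuve, so it does not prove their conjectured inequality.

**7. Summary and concluding remarks.** On probability measures, a nonlinear convolution of an interior penalty gives a convex EAF for every nondegenerate problem (1). Its steepest descent reaches the global solutions exponentially fast for a whole interval of fixed parameters, whose length depends on $f$ and on the initial density. Exactness requires $p<n/(n+2)$, and the descent can be trapped when $p<(n-2)/n$. The case $p=(n-2)/n$ remains open.

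All the convergence results concern the evolution of a density. The constants depend on $f$ and may be very poor in high dimension, so no complexity bound for global optimization is implied. We have not treated approximation by finitely many particles, and we do not know whether the interval in Theorem 2 can be chosen independently of the initial density.
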